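# Computational hardness of Sachdev-Ye-Kitaev contraction diagrams at order $1/N^k$ and at finite $N$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove worst-case lower bounds on the cost of evaluating exactly a single Wick contraction of the $q$-body Sachdev-Ye-Kitaev (SYK) model with $N$ Majorana fermions. For a diagram with $p$ chords, the $1/N^2$ coefficient is known to be given by a count of edges and triangles. We show that for every fixed $q$ the $1/N^k$ coefficient is #W[1]-hard. Assuming the exponential time hypothesis (ETH), it requires time $p^{\Omega(k/\log k)}$, while $p^{O(k)}$ suffices. At fixed $1\le q<N$, contractions can be evaluated in polynomial time for $(N,q)=(2,1),(4,1),(4,3)$ and are #P-hard in every other case. For $q=1$ they are traces of Dirac matrices, which we show to be #P-hard in every algebraic dimension $d\ne0,1,2,4$. This proves a conjecture of Lin. The term of first order in $d-4$ is also #P-hard. Assuming ETH, each of these #P-hard problems has complexity $2^{\Theta(p)}$.

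## 1 Introduction

Few strongly interacting quantum systems can be studied analytically with a finite number of particles. The SYK model [1, 2] is a partial exception, because the moments of its spectral density are sums over chord diagrams with explicit combinatorial weights. If the crossings in a diagram are treated as independent, the sum can be carried out and gives the Q-Hermite approximation [3, 4]. Control of the corrections to this approximation plays a role in recent rigorous work on the free energy and the spectral edge [5, 6].

García-García, Jia and Verbaarschot [7] obtained two results on the weight of an individual diagram. The first is that its $1/N^2$ correction to the Q-Hermite value is proportional to the number of triangles in the intersection graph. Jia and Verbaarschot [8] extended this to order $1/N^3$, where subgraphs with four vertices enter. The second is an exact formula at finite $N$, which for $p$ chords is a sum over $2^p-p-1$ variables. It was suggested in [7] that these results might point to a complete solution of the moment problem.

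The case $q=1$ has a separate history, since its diagrams are the fully contracted Dirac traces of dimensional regularization. Lin [9] identified them with values of the Tutte polynomial on circle graphs, which are the intersection graphs of chord diagrams. He conjectured that they are #P-hard, and proved NP-hardness for a larger class of graphs that need not come from traces. He also showed that four-dimensional traces can be computed in polynomial time, and raised the possibility that this persists at each fixed order in $d-4$.

Our goal is to determine how far the two results of [7] can be improved. First, we show that, assuming ETH, any method for the $1/N^k$ coefficient takes time $p^{\Omega(k/\log k)}$ (Theorem 1). Second, we classify the complexity of the exact weight for every fixed pair $(N,q)$ (Theorem 2) and, for $q=1$, for every algebraic dimension (Theorem 3). Third, we show that the first order in $d-4$ is already #P-hard (Theorem 4). All these statements concern exact values of individual diagrams in the worst case. We make no hardness claim for the sum over all diagrams.

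The main obstacle is the restriction to chord diagrams. On arbitrary graphs, the complexity of the Tutte polynomial [10] and of partition functions with signs [11] is known. Those reductions use operations such as subdividing edges, which do not preserve circle graphs. Similarly, a recent dichotomy for tensor networks on a fixed finite domain [12] allows networks of any shape, whereas ours must be single traces. Hardness results for other weights of circuit partitions and chord diagrams can be found in [13, 14].

Section 2 fixes the notation and states the results we use. Section 3 treats the $1/N$ expansion, section 4 finite $N$, and section 5 the expansion about four dimensions. Section 6 discusses how sharp the bounds are, and section 7 concludes. The longer calculations are in three appendices.

## 2 SYK model and contraction diagrams

### 2.1 Wick contractions

Let $\gamma_1,\dots,\gamma_N$ satisfy $\{\gamma_i,\gamma_j\}=2\delta_{ij}$. For a $q$-element set $\alpha\subset[N]$, let $\Gamma_\alpha$ be the ordered product of its gamma matrices, with a phase such that $\Gamma_\alpha^2=1$. The SYK operator is $H=\sum_\alpha J_\alpha\Gamma_\alpha$, where the $J_\alpha$ are independent centered Gaussians of equal variance. We normalize traces by $\operatorname{tr}1=1$.

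A *diagram* $D$ with $p$ chords is a word $c_1\cdots c_{2p}$ in which each of $p$ letters occurs twice. Its intersection graph $G$ has a vertex for each chord and an edge for each of the $E$ crossing pairs. The scaled moment $\langle\operatorname{tr}H^{2p}\rangle/\langle\operatorname{tr}H^2\rangle^p$ is the sum over all such diagrams of

$$
\eta_D=\binom Nq^{-p}\sum_{\{\alpha_c\}}\operatorname{tr}\big(\Gamma_{\alpha_{c_1}}\cdots\Gamma_{\alpha_{c_{2p}}}\big)=(-1)^{qE}w_D,
\qquad
w_D=\Big\langle\prod_{cc'\in G}(-1)^{|\alpha_c\cap\alpha_{c'}|}\Big\rangle. \tag{2.1}
$$

The last average is over independent uniform $q$-element sets. For fixed $q$ we expand this rational function of $N$ as

$$
w_D=\sum_{k\ge0}\frac{a_k(D)}{N^k}. \tag{2.2}
$$

If $G$ has $T$ triangles, the result of [7] reads

$$
a_1=-2q^2E,\qquad a_2=2q^4E^2-4q^3E+2q^2E-8q^3T. \tag{2.3}
$$

The Q-Hermite value is an explicit function of $E$. Computing $a_k$ is therefore equivalent to computing the correction to it at order $1/N^k$.

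We write $(x)_r=x(x-1)\cdots(x-r+1)$. For nonnegative integers $t=(t_c)$, the diagram $D(t)$ is obtained by replacing each chord $c$ by $t_c$ parallel, mutually noncrossing copies.

### 2.2 Dirac traces

For $q=1$ we write $d$ for $N$ and put

$$
Z_D(d)=d^{\,p}\eta_D=\sum_{\{\mu_c\}}\operatorname{tr}\big(\gamma_{\mu_{c_1}}\cdots\gamma_{\mu_{c_{2p}}}\big)=\sum_\pi(-1)^{\operatorname{cr}(\pi)}d^{\,\operatorname{loops}(\pi\cup D)}. \tag{2.4}
$$

Here $\pi$ runs over the pairings of the $2p$ positions, and $\operatorname{cr}(\pi)$ is its number of crossings. The right-hand side defines $Z_D(d)$ for complex $d$. For algebraic $d$, computations take place in $\mathbb Q(d)$.

A chord enclosing a subword acts on it by $\Psi(X)=\sum_\mu\gamma_\mu X\gamma_\mu$. On a product of $l$ distinct gamma matrices, $\Psi$ has eigenvalue $(-1)^l(d-2l)$.

### 2.3 Hard counting problems

All reductions are Turing reductions. ETH is the assertion that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$. A #W[1]-hard problem with parameter $k$ and input size $p$ has no algorithm with running time $g(k)p^{O(1)}$ unless counting $k$-cliques has one. We use two known results.

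**(R1)** Counting the perfect matchings of a graph with $n$ vertices and $m$ edges is #P-hard [15]. Assuming ETH, there is $\delta>0$ such that it cannot be done in time $O(2^{\delta(n+m)})$ [16].

**(R2)** Let $F$ be a graph. The input of $\#\mathrm{ColSub}(F)$ is an $n$-vertex graph $X$ whose vertices are partitioned into classes $X_v$, $v\in V(F)$. The task is to count the choices $x_v\in X_v$ such that $x_ux_v$ is an edge whenever $uv$ is. This is #W[1]-hard when $F$ ranges over cliques [17]. Assuming ETH, there are a constant $c_0>0$ and, for every large $r$, a graph $F_r$ with $r$ vertices and maximum degree 3, such that $\#\mathrm{ColSub}(F_r)$ cannot be solved in time $O(n^{c_0r/\log r})$. See [18] and [19, Theorem 1.1].

## 3 $1/N$ expansion

Our first main result limits every extension of (2.3) to higher orders.

**Theorem 1.** *Fix $q\ge1$. Computing $a_k(D)$ is #W[1]-hard with parameter $k$. Assuming ETH, there is a constant $c>0$ such that, for every sufficiently large $k$, no algorithm computes $a_k(D)$ for all diagrams with $p$ chords in time $O(p^{ck/\log k})$.*

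No explicit formula for $a_k$ is needed. We construct a linear combination of diagrams in which almost all of $a_k$ cancels, and what remains is a product of the triangle terms in (2.3).

### 3.1 Glued triangles

Let $K$ be a simple graph in which the neighbors of every vertex induce a tree with at least two vertices. Let $\Delta$ be its number of triangles, and let $\tau_e\ge1$ be the number of triangles that contain the edge $e$.

At each vertex $h$, list the incident edges as $e_1,e_2,\dots$ so that each $e_i$ with $i\ge2$ lies in a triangle with exactly one earlier edge. Such a list is obtained by growing the tree of neighbors from a root. We call the pairs $(h,i)$ with $i\ge2$ *corners*. Each corner belongs to one triangle, and each triangle has three corners.

To every assignment $s$ of a bit $s_{h,i}$ to each corner we associate a diagram $K_s$, whose chords are the *edges* of $K$. Place disjoint intervals $I_h$ on a line in a fixed order, and let the chord $hh'$ run from $I_h$ to $I_{h'}$. Inside $I_h$, insert the ends of $e_1,e_2,\dots$ one at a time. The end of $e_i$ goes to the right of all previous ends if $s_{h,i}=0$, and to their left if $s_{h,i}=1$.

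Let $|s|$ be the number of nonzero bits. Summing over $s$ with the sign $(-1)^{|s|}$ puts a nested commutator in each interval, as in the STU relation for chord diagrams [20]. The next two lemmas are proved in appendix A.

**Lemma 1.** *For every diagram $D$, the function $t\mapsto a_k(D(t))$ is a polynomial of total degree at most $2k$.*

**Lemma 2.** *For all nonnegative integers $t=(t_e)$,*

$$
\sum_s(-1)^{|s|}\,w_{K_s(t)}=\pm\Big(\frac8{N^2}\Big)^{\Delta}\prod_e(qt_e)_{\tau_e}+O(N^{-2\Delta-1}), \tag{3.1}
$$

*with a sign that does not depend on $t$.*

For a single triangle and $t_e=1$, this is the term $8q^3/N^2$ of [7]. In general, the coefficient of $N^{-2\Delta}\prod_et_e$ in (3.1) is

$$
C_K=\pm8^\Delta\prod_eq\,(\tau_e-1)!\,, \tag{3.2}
$$

which is nonzero for every $q\ge1$.

### 3.2 Encoding of subgraph counts

Let $(F,X)$ be as in (R2). Isolated vertices of $F$ contribute a trivial factor, so we assume that there are none.

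For every vertex $v$ of $F$, take two vertices $v,v'$. For every edge $f=uv$, take two more vertices $f_u,f_v$, and join any two vertices that are at most two steps apart in the sequence

$$
u,\ u',\ f_u,\ f_v,\ v',\ v.
$$

Call the resulting simple graph $K$. The neighbors of $u$ induce a star centered at $u'$. The neighbors of $u'$ induce paths $u,f_u,f_v$ that meet only in $u$. The neighbors of $f_u$ induce the path $u,u',f_v,v'$. Thus $K$ is of the required type, with $\Delta=4|E(F)|$.

Give $v$, $v'$ and all the $f_v$ the set of values $X_v$. On an edge of $K$ within such a group, allow only pairs of equal values. On an edge between two groups, allow the pairs that are adjacent in $X$. Each group is connected, so the assignments allowed on all edges correspond exactly to the solutions of $\#\mathrm{ColSub}(F)$.

We now construct a diagram $D_s$. Divide each $I_h$ into subintervals $I_{h,x}$, one for each value $x$ of $h$, in a fixed order. For every edge $e=hh'$ and every allowed pair $(x,x')$, draw a chord of *color* $e$ from $I_{h,x}$ to $I_{h',x'}$. Inside each $I_{h,x}$, sort the ends by color in the order that $s$ prescribes at $h$. Ends of equal color are kept in a fixed order. Finally, give every chord of color $e$ the multiplicity $t_e$. We claim that

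$$
\Big[\prod_et_e\Big]\sum_s(-1)^{|s|}a_{2\Delta}\big(D_s(t)\big)=C_K\cdot\#\{\text{solutions}\}, \tag{3.3}
$$

where the bracket extracts a coefficient.

By Lemma 1, the left-hand side is a sum over all ways to choose one chord of each color. The contribution of a choice is found by setting all other multiplicities to zero, that is, by deleting all other chords.

Suppose that the chosen ends in some $I_h$ do not all lie in one subinterval. Let $e_i$ be the first edge whose end is not in the subinterval containing the end of $e_1$. The bit $s_{h,i}$ affects only the order of $e_i$ relative to $e_1,\dots,e_{i-1}$ within a subinterval. Changing it leaves the chosen subdiagram unchanged, so this choice cancels in the alternating sum.

The remaining choices are the solutions. For each of them the chosen subdiagram is $K_s$, and it contributes $C_K$ by Lemma 2. This proves (3.3).

By Lemma 1, the coefficient in (3.3) can be interpolated from the values $0\le t_e\le4\Delta$. Also, an algorithm for $a_k$ gives all lower coefficients. Indeed, appending $i$ separate pairs of crossing chords multiplies $w_D$ by $(1-2q^2/N+\cdots)^i$. The $N^{-l}$ coefficient of this factor has degree exactly $l$ in $i$. The values of $a_k$ for $i=0,\dots,k$ therefore determine $a_0(D),\dots,a_k(D)$.

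Hence, for any $k\ge8|E(F)|$, the problem $\#\mathrm{ColSub}(F)$ reduces to $g(k)$ evaluations of $a_k$ on diagrams with at most $g(k)n^2$ chords, where $g$ is computable. The additional time is $g(k)n^{O(1)}$. Taking cliques for $F$ proves the first assertion of Theorem 1. Taking $F=F_r$ with $r=\lfloor k/12\rfloor$ proves the second. ∎

## 4 Contraction diagrams at finite $N$

Our second main result classifies the exact weights.

**Theorem 2.** *Fix integers $1\le q<N$. If $(N,q)$ is $(2,1)$, $(4,1)$ or $(4,3)$, then $\eta_D$ can be computed in polynomial time. Otherwise it is #P-hard and, assuming ETH, there is $\delta>0$ such that it cannot be computed in time $O(2^{\delta p})$.*

**Theorem 3.** *Fix an algebraic number $d$. If $d\in\{0,1,2,4\}$, then $Z_D(d)$ can be computed in polynomial time. Otherwise it is #P-hard and, assuming ETH, there is $\delta>0$ such that it cannot be computed in time $O(2^{\delta p})$.*

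The easy cases are essentially known [9, 10]. For $p\ge1$ we have $Z_D(0)=0$ and $Z_D(1)=1$. For the three exceptional pairs, $|\alpha\cap\beta|$ is odd exactly when $\alpha=\beta$. Label the two or four index sets by one or two bits. Then $\delta_{\alpha\beta}$ is a polynomial of degree at most two over $\mathbb F_2$. Hence $w_D$ is a quadratic Gauss sum, which can be evaluated by Gaussian elimination.

### 4.1 Optional chords

We first prove hardness for a larger class of diagrams. Given matrices $Y_1,\dots,Y_L$ with $Y_a^2=1$, an *optional chord* of weight $(y,x)$ inserts the tensor

$$
\mathcal O(y,x)=y\,1\otimes1+x\sum_aY_a\otimes Y_a \tag{4.1}
$$

at its two ends. In the second term we call the chord *active*. An optional chord enclosing a subword acts on it by $y+x\Phi$, where $\Phi(X)=\sum_aY_aXY_a$. We need a polynomial $P$ and nonzero constants $\kappa,\kappa'$ such that

$$
(\Phi-L)(1)=0,\qquad(\Phi-L)(Y_a)=\kappa Y_a,\qquad P(\Phi)(Y_aY_b)=\kappa'\delta_{ab}\,1. \tag{4.2}
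$$

There are two relevant families.

*Pauli family.* The $Y_a$ are all the nonidentity Hermitian Pauli strings on a fixed positive number of qubits. Then $\Phi(Y_a)=-Y_a$, and (4.2) holds with $P(\Phi)=\Phi+1$ and $\kappa'=-\kappa=L+1$.

*Dirac family.* The $Y_a$ are the matrices $i\gamma_\mu\gamma_\nu$ with $\mu<\nu\le d$. On a product of $l$ distinct gamma matrices, $\Phi$ has eigenvalue $\phi_l=\frac12((d-2l)^2-d)$. For $a\ne b$, the product $Y_aY_b$ has $l=2$ or $l=4$. Thus (4.2) holds with $P(\Phi)=(\Phi-\phi_2)(\Phi-\phi_4)$ and

$$
L=\tfrac12d(d-1),\qquad\kappa=-4(d-2),\qquad\kappa'=32(d-2)(d-4). \tag{4.3}
$$

In the Dirac family, the trace of any diagram of optional chords is a polynomial in $d$ and the weights. Identities between such traces that hold for all large integers $d$ therefore hold for all complex $d$. The zeros of the three constants in (4.3) are exactly the exceptions in Theorem 3.

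### 4.2 Perfect matchings

Let $X$ be a graph with an even number $n$ of vertices, $m$ edges and no isolated vertices. Let $\operatorname{pm}(X)$ be its number of perfect matchings.

A *site* is a word of the form

$$
P(\Phi)\Big((\Phi-L)(\text{port 1})\;(\Phi-L)(\text{port 2})\Big). \tag{4.4}
$$

Each linear factor in $\Phi$ is an enclosing optional chord. The *ports* are intervals that contain, in any order, the ends of further optional chords called *links*.

Concatenate $M=n+2m$ sites: one for each vertex of $X$, and two sites $e^+,e^-$ for each edge $e$. Orient every edge as $e=(u,v)$. For each $\sigma=\pm$, draw five links:

- one of weight $(1,\epsilon)$ between the two ports of $e^\sigma$;
- one of weight $(1,\epsilon)$ from port 1 of $e^\sigma$ to each port of $u$;
- one of weight $(1,\sigma\epsilon)$ from port 2 of $e^\sigma$ to each port of $v$.

The diagram has $O(n+m)$ optional chords, with at most five different weights. Its trace is a polynomial in $\epsilon$ of degree at most $10m$.

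**Lemma 3.** *The coefficient of $\epsilon^M$ in this trace is*

$$
(\kappa^2\kappa')^M(-4L)^{n/2}L^{2m-n}\operatorname{pm}(X). \tag{4.5}
$$

*Proof.* Fix the active links and their labels. A port with no active link gives zero by (4.2). There are $2M$ ports, so at order $\epsilon^M$ the active links form a perfect matching of the ports. A site with labels $a,b$ then equals the scalar $\kappa^2\kappa'\delta_{ab}$. The sum over labels gives a factor $L$ for every closed loop of links and sites.

In such a matching, the site $e^\sigma$ is either linked to itself or *used*, meaning linked to both $u$ and $v$. Suppose that for some edge exactly one of $e^+,e^-$ is used. Exchanging their roles for the first such edge preserves the number of loops and reverses the sign. These configurations cancel.

In the remaining configurations, each edge has both sites used or neither. A used edge occupies both ports of each of its endpoints, so the used edges form a perfect matching of $X$. For each of the $n/2$ used edges there are four choices of ports, each with one loop and a minus sign. Each of the other $m-n/2$ edges gives two loops. This proves (4.5). ∎

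The cancellation between $e^+$ and $e^-$ adapts a device used by Curticapean for immanants [21].

### 4.3 Removal of the optional chords

A *gadget* is a pair of words in which every letter occurs twice in total. Substituting the two words for the two ends of a chord, with fresh letters, replaces that chord by ordinary chords. We use the same symbol for a gadget and for the tensor that it inserts.

**Lemma 4.** *Consider either the Dirac family at a fixed algebraic $d\notin\{0,2,4\}$, with gadgets made of $q=1$ chords, or the Pauli family on $\lfloor(N-1)/2\rfloor$ qubits, with gadgets made of chords of a fixed pair $(N,q)$ that is not exceptional in Theorem 2. In time polynomial in $b$, one can find gadgets $g_j$ and homogeneous polynomials $c_j$ of degree $b$ such that*

$$
\mathcal O(y,x)^{\otimes b}=\sum_jc_j(y,x)\,g_j^{\otimes b}. \tag{4.6}
$$

The Pauli case, including the way in which gadgets act as Pauli chords, is proved in appendix B. The Dirac case is short.

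Take two parallel chords and enclose one pair of adjacent ends by $k$ nested chords. This gadget inserts

$$
\sum_{\mu,\nu}\Psi^k(\gamma_\mu\gamma_\nu)\otimes\gamma_\nu\gamma_\mu=\mathcal O\big(d^{k+1},\,2(d-4)^k\big). \tag{4.7}
$$

If $\operatorname{Re}d\ne2$, the ratio $(d-4)/d$ is nonzero and does not have modulus one. The weights for $k=0,\dots,b$ are then pairwise nonproportional. Since $\mathcal O(y,x)^{\otimes b}$ is homogeneous of degree $b$, Lagrange interpolation gives (4.6).

If $\operatorname{Re}d=2$, replace each enclosing chord by a crossing pair. Such a pair acts as

$$
X\mapsto\sum_{\mu,\nu}\gamma_\mu\gamma_\nu X\gamma_\mu\gamma_\nu=(2d-\Psi^2)(X).
$$

Its eigenvalues in degrees 0 and 2 are $(2-d)d$ and $(2-d)(d-8)$. They are nonzero and have different moduli, so the same argument applies.

*Proof of hardness in Theorems 2 and 3.* In all nonexceptional cases $L\kappa\kappa'\ne0$. By Lemma 3, $\operatorname{pm}(X)$ can be found from the traces at $\epsilon=0,\dots,10m$. For each $\epsilon$, apply (4.6) to each of the at most five classes of chords of equal weight. This expresses the trace as a linear combination of polynomially many ordinary diagrams of polynomial size. By (R1), the problem is #P-hard.

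For the exponential bound we use block interpolation [16]. Divide each class into blocks of at most $b$ chords and apply (4.6) to each block. For some constant $C$ independent of $b$, this gives at most $(b+1)^{C((n+m)/b+1)}$ ordinary diagrams, each with at most $(b+1)^C(n+m)$ chords.

Suppose that for every $\delta>0$ these can be evaluated in time $O(2^{\delta p})$. Choosing first $b$ large and then $\delta$ small, we could count perfect matchings in time $O(2^{\delta'(n+m)})$ for every $\delta'>0$. By (R1), this contradicts ETH. ∎

## 5 Expansion about four dimensions

A calculation at a fixed loop order needs a Dirac trace only to a fixed order in $d-4$, and the zeroth order is easy. Our third main result is that no other order is.

**Theorem 4.** *Fix $r\ge1$. The coefficient of $(d-4)^r$ in $Z_D(d)$ is #P-hard to compute. Assuming ETH, there is $\delta>0$ such that it cannot be computed in time $O(2^{\delta p})$.*

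The proof is in appendix C, and its mechanism is as follows. A trace antisymmetrized over $j\ge5$ chords is evanescent: it contains the factor $(d)_j$, which has a simple zero at $d=4$ however large $j$ is. The first derivative therefore gives the remaining factor at $d=4$. This factor can be evaluated with six ordinary directions and two symplectic ones, whose total dimension is $6-2=4$. The antisymmetrized ends become creation and annihilation operators for the symplectic directions. With them one can confine all other chords to the six ordinary directions, and $Z_D(6)$ is hard by Theorem 3.

## 6 The nature of the lower bounds

The exponential bounds are optimal up to the constant in the exponent. For a set $S$ of chords, let $e(S)$ be the number of crossings within $S$. Recording for each fermion index the set of chords that contain it gives

$$
\binom Nq^pw_D=\Big[\prod_cx_c^q\Big](1+R)^N,\qquad R=\sum_{S\ne\emptyset}(-1)^{e(S)}\prod_{c\in S}x_c. \tag{6.1}
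$$

Only the terms $\binom NlR^l$ with $l\le qp$ contribute. A multiplication by $R$ modulo all the $x_c^{q+1}$ involves at most $(2q+1)^p$ products. For fixed $q$, the whole polynomial in $N$ is thus obtained in time $(2q+1)^pp^{O(1)}$. Assuming ETH, the hard problems in Theorems 2–4 therefore have complexity $2^{\Theta(p)}$.

Theorem 1 is optimal up to the logarithm. Let $D[S]$ be the subdiagram on $S$. Lemma 1 and Möbius inversion give

$$
a_k(D)=\sum_{|S|\le2k}\ \sum_{S'\subseteq S}(-1)^{|S\setminus S'|}a_k(D[S']), \tag{6.2}
$$

which can be evaluated in time $g(k)p^{O(k)}$. A subdiagram of a given shape is specified by inequalities between consecutive ends. Counting such subdiagrams is an instance of $\#\mathrm{ColSub}(F)$, where $F$ has at most $2k$ vertices and maximum degree at most 4. Removing the logarithm from Theorem 1 would therefore remove it from the lower bound for counting subgraphs of bounded degree, the counting form of an open problem discussed in [19].

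If $G$ has $\ell$ connected components, Lin's formula [9] is

$$
Z_D(d)=(-1)^E(-2)^{p-\ell}d^{\,\ell}\,\mathsf T(G;1-d/2,-1),
$$

where $\mathsf T$ is the Tutte polynomial. Theorem 3 thus shows that $\mathsf T(G;x,-1)$ is #P-hard on circle graphs for every algebraic $x\notin\{1,\frac12,0,-1\}$. Theorem 4 shows the same for $\partial_x\mathsf T(G;-1,-1)$. We have not decided the point $x=1$, where the prefactor vanishes.

Each $\eta_D$ is itself an observable, namely a scaled mixed moment of $p$ independent SYK operators. The sum over all diagrams can nevertheless be much simpler than its terms. For $q=1$ it equals $\prod_{i=0}^{p-1}(1+2i/N)$ [7], although its terms are #P-hard already at $N=3$. For any $q$, the $1/N^k$ terms of all the moments are determined by finitely many of them [8]. Our results also do not affect additive approximations, which can be obtained by sampling (2.1).

## 7 Conclusions and Outlook

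We have found the limits of the diagram-by-diagram approach to the SYK moments. Assuming ETH, the cost of extending the triangle formula to order $1/N^k$ has an exponent that grows almost linearly in $k$. Under the same assumption, every exact formula at fixed $1\le q<N$ takes exponential time, except for three small pairs $(N,q)$. For Dirac traces, #P-hardness sets in at first order in $d-4$. An efficient solution of the moment problem, if there is one, will have to exploit the sum over diagrams.

Two questions remain open. One is the complexity of that sum when $N$ and $p$ both grow. The other is whether it is already hard to find the sign of $\eta_D$, or to approximate it within a constant factor. Our reductions use exact interpolation and do not settle this.

## A Calculation of the $1/N^k$ coefficients

Give each chord $q$ *slots*, filled with its indices in random order. Equality of indices partitions the slots into blocks, and no block contains two slots of the same chord. We call such a partition a *pattern*. If the blocks have sizes $n_x$, its *excess* is $r=\sum_x(n_x-1)$. A given pattern of excess $r$ has probability

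$$
\frac{(N)_{qp-r}}{(N)_q^{\,p}}=N^{-r}\big(1+O(1/N)\big). \tag{A.1}
$$

The sign in (2.1) depends only on the pattern.

### A.1 Proof of Lemma 1

In a pattern of excess $r$, the blocks of size at least two meet at most $2r$ chords, and the other chords do not affect the sign. In $D(t)$, the number of ways to choose $m_c$ participating copies of each chord $c$ is $\prod_c\binom{t_c}{m_c}$. The signed number of patterns of excess $r$ is therefore a polynomial in $t$ of degree at most $2r$.

Put $p=\sum_ct_c$. The coefficient of $N^{-l}$ in the logarithm of $N^r(N)_{qp-r}/(N)_q^p$ is

$$
-\frac1l\Big(\sum_{0\le i<qp-r}i^l-p\sum_{0\le i<q}i^l\Big).
$$

This is a polynomial in $p$ of degree at most $l+1\le2l$. Its value for $qp<r$ is irrelevant, since there are then no patterns of excess $r$. After exponentiating, the contribution of excess $r$ to $a_k$ has degree at most $2r+2(k-r)=2k$. ∎

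### A.2 Proof of Lemma 2

Let $A_e$ be the symmetric difference of the index sets of the $t_e$ copies of $e$. Changing $s_{h,i}$ moves one end of $e_i$ past one end of each of $e_1,\dots,e_{i-1}$. It toggles exactly these crossings. The left-hand side of (3.1) is therefore

$$
\Big\langle\prod_{ee'\text{ crossing in }K_0}(-1)^{|A_e\cap A_{e'}|}\ \prod_{(h,i)}\Big(1-\prod_{i'<i}(-1)^{|A_{e_i}\cap A_{e_{i'}}|}\Big)\Big\rangle. \tag{A.2}
$$

For a block $x$, let $K^x$ be the set of edges $e$ that have an odd number of slots in $x$. We say that $x$ *serves* the corner $(h,i)$ if $K^x$ contains $e_i$ and an odd number of $e_1,\dots,e_{i-1}$. A pattern contributes to (A.2) only if every corner is served by an odd number of blocks.

At $h$, the block $x$ serves the corners of the second, fourth, and so on, of the edges of $K^x$ in the list at $h$. The total number of corners that it serves is thus

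$$
c_x=\sum_h\big\lfloor\tfrac12\deg_{K^x}(h)\big\rfloor.
$$

We claim that

$$
n_x-1\ge\tfrac23c_x, \tag{A.3}
$$

with equality only if $x$ is a singleton or consists of one slot on each edge of a triangle. There are three cases.

- If $K^x$ is empty, then $c_x=0$ and $n_x\ge2$, so the inequality is strict.
- If $K^x$ has a vertex of odd degree, it has at least two. Then $c_x\le|K^x|-1\le n_x-1$, and equality in (A.3) forces $n_x=1$.
- If $K^x$ is nonempty and all its degrees are even, then $n_x\ge|K^x|=c_x\ge3$, because $K$ is simple. Equality in (A.3) forces $n_x=c_x=3$.

All $3\Delta$ corners must be served. Summing (A.3) shows that every contributing pattern has excess at least $2\Delta$. If the excess is exactly $2\Delta$, every corner is served once and every nonsingleton block is a triangle. A triangle serves precisely its own three corners. Hence there is exactly one block for each triangle of $K$.

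To specify such a pattern, we choose on each edge $e$ distinct slots for its $\tau_e$ triangles. This gives $\prod_e(qt_e)_{\tau_e}$ patterns. For each of them the second product in (A.2) equals $2^{3\Delta}$. The first product is a fixed sign, since $|A_e\cap A_{e'}|$ is the number of triangles that contain both edges. Together with (A.1), this proves (3.1). ∎

## B Optional chords for general $q$

We prove the Pauli case of Lemma 4. The pair $(N,q)$ is fixed and nonexceptional, so $N\ge3$. The interpolation rules below are of the kind used in [10, 22]. The idea of reading off multiplicative relations from orders of vanishing along a one-parameter family is taken from work on planar graph homomorphisms [23].

### B.1 Weighted chords

Let $W$ be the group of even subsets of $[N]$ under symmetric difference. When $N$ is even, we identify a set with its complement. Equivalently, an element of $W$ is an unordered splitting of $[N]$ into two parts, at least one of which is even. The form $\omega(a,a')=|a\cap a'|\bmod2$, computed on even parts, is alternating and nondegenerate. Hence $W$ labels the Pauli strings on $\lfloor(N-1)/2\rfloor$ qubits, which commute up to the sign $(-1)^\omega$.

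Every nonempty permutation-invariant subset of $W\setminus\{0\}$ spans $W$. Indeed, if a splitting separates $i$ from $j$, then its sum with its image under the transposition $(ij)$ is $\{i,j\}$, and the pairs span $W$.

A diagram whose chords carry weights $f_c:W\to\mathbb Q$ has the value

$$
\sum_{\{a_c\}}\prod_cf_c(a_c)\prod_{cc'\in G}(-1)^{\omega(a_c,a_{c'})}. \tag{B.1}
$$

This is the weighted sum of the corresponding Pauli traces. The optional chord $\mathcal O(y,x)$ has weight $y\delta_0+x(1-\delta_0)$.

Write $\hat f(a)=\sum_{a'}(-1)^{\omega(a,a')}f(a')$, and let $*$ denote convolution. Two parallel chords of weights $f,g$ act as one chord of weight $f*g$. A chord of weight $f$, with a short chord of weight $g$ around one of its ends, acts as a chord of weight $f\hat g$.

Let $\nu$ be the distribution in $W$ of the symmetric difference of two independent uniform $q$-element sets. If all weights equal $\nu$, then (B.1) is the SYK weight $\eta$ of the diagram with every chord doubled. An absent chord has weight $\delta_0$. Thus every function built from $\nu$ and $\delta_0$ by the operations $f*g$ and $f\hat g$ is the weight of a gadget of ordinary SYK chords. These are the gadgets we use. Their weights are permutation invariant.

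We have $\hat\nu(a)=\lambda_{|a|}^2$, where $\lambda_l=\langle(-1)^{|\alpha\cap[l]|}\rangle$. Since $\nu$ is positive at $0$ and on all pairs, $0\le\hat\nu(a)<1$ for $a\ne0$. With $z=N-2q$,

$$
(N)_2\lambda_2=z^2-N,\qquad(N)_4\lambda_4=z^4-(6N-8)z^2+3N(N-2). \tag{B.2}
$$

If $z^2=N$, the second expression is $-2N(N-1)$. For $N\ge5$ it follows that $\hat\nu$ is nonzero at some $a\ne0$. The same holds for $N=3$ and for $(N,q)=(4,2)$, where $\lambda_2\ne0$. In every nonexceptional case, the support of $\hat\nu$ therefore spans $W$.

### B.2 Interpolation rules

Call $f:W\to\mathbb Q$ *available* if, in time polynomial in $b$, one can write $f^{\otimes b}$ as a rational linear combination of tensors $g^{\otimes b}$ with explicit gadgets $g$. Available functions are permutation invariant, and their rational multiples are available.

If $f$ and $g$ are available, so are $f\hat g^{\,k}$ and $g^{*k}$, with expansions computable in time polynomial in $b$ and $k$. To see this, expand $f^{\otimes b}$ and $g^{\otimes kb}$ and use multilinearity.

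A product of $b$ values of $\hat\nu$ takes at most $(b+1)^{|W|}$ different values. It equals 1 only when all the arguments are zero. Let $\sum_kP_kx^k$ be the Lagrange polynomial that is 1 at $x=1$ and vanishes at the other values. Then $\sum_kP_k(\hat\nu^k)^{\otimes b}=\delta_0^{\otimes b}$. Taking the inverse Fourier transform shows that constant functions are available.

Since $\hat g=1\cdot\hat g$ and $\hat{\hat g}=|W|g$, available functions are closed under Fourier transforms and pointwise products. Their $k$-th powers have expansions computable in time polynomial in $b$ and $k$. The same Lagrange interpolation now gives the following rule.

> If $f$ is available, $h$ is rational-valued, and for every $b$ the product $\prod_{i\le b}h(a_i)$ is determined by $\prod_{i\le b}f(a_i)$, then $h$ is available.

Let $\Lambda$ be the set of functions $m:W\to\mathbb Z$ for which $2^m$ is available, and let $\mathcal V$ be its real span. The set $\Lambda$ contains the integer constants and is closed under addition. By the rule, it contains every integer-valued rational multiple of any of its elements. Hence $\Lambda$ is the set of all integer points of $\mathcal V$.

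The rule has two more consequences. For $m\in\Lambda$ and rational $x\ne0$, the function $x^m$ is available. For an available $f$ without zeros, the exponent of any fixed prime in $f(a)$ defines an element of $\Lambda$. Summing over the primes gives

$$
\log|f|\in\mathcal V. \tag{B.3}
$$

It suffices to prove that $1-\delta_0\in\Lambda$. The weights $\mathcal O(1,2^k)$ with $k=0,\dots,b$ are then powers of one available function, and interpolation between them gives (4.6).

### B.3 Proof that $1-\delta_0\in\Lambda$

For large $k$ the function $\nu^{*k}$ is strictly positive. It has a strict maximum at $0$, because its Fourier transform is nonnegative and has spanning support. By (B.3), $\mathcal V$ contains a function with a strict minimum at $0$. In particular, the permutation-invariant set

$$
S=\{a\ne0:\ \hat v(a)\ne0\text{ for some }v\in\mathcal V\}
$$

is nonempty. Rational points are dense in $\mathcal V$. After a small perturbation, a rescaling and a shift, we obtain $m\in\Lambda$ such that $m(0)=0$, $m>0$ elsewhere, and $\hat m\ne0$ throughout $S$.

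Consider the polynomials in $x$

$$
F_x(a)=\sum_{a'}(-1)^{\omega(a,a')}x^{m(a')}. \tag{B.4}
$$

Each equals 1 at $x=0$. By (B.3), $\log|F_x|\in\mathcal V$ for all but finitely many rational $x$. Divide by $\log|1-x|$ and let $x\to1$. The limit is the function $o$, where $o(a)$ is the order of vanishing of $F_x(a)$ at $x=1$. Since $\mathcal V$ is closed, $o\in\Lambda$. At $x=1$ we have $F_x=|W|\delta_0$ and $\partial_xF_x=\hat m$, so

$$
o(0)=0,\qquad o=1\text{ on }S,\qquad o\ge2\text{ elsewhere}. \tag{B.5}
$$

It remains to show that $S=W\setminus\{0\}$.

Use $o$ in place of $m$ in (B.4). By continuity, $\log F_x$ lies in $\mathcal V$ for all small real $x$, and so do its Taylor coefficients. The coefficient of $x^2$ is the Fourier transform of

$$
\mathbf 1_{\{o=2\}}-\tfrac12\,\mathbf 1_S*\mathbf 1_S .
$$

By the definition of $S$, the displayed function vanishes outside $S\cup\{0\}$. Therefore *an element outside $S\cup\{0\}$ has at most one representation, up to order, as a sum of two elements of $S$.*

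Suppose that $S\ne W\setminus\{0\}$. Then $N\ge5$, since for $N=3,4$ the nonzero elements form a single orbit. As $S$ spans $W$, there are $A,B\in S$ with $A+B\notin S\cup\{0\}$. Represent each of these two splittings by one of its parts, and let $U$ be the symmetric difference of the parts. Both $U$ and $U^c$ are nonempty. Since neither splitting is zero, $A$ is none of $\emptyset,U,U^c,[N]$. So $A$ cuts at least one of $U,U^c$ into two nonempty pieces.

Suppose that $A$ cuts $U$. By uniqueness of the representation, a permutation of $U$ maps $A$ to one of $A,B,A^c,B^c$. The last two are impossible, because they differ from $A$ on $U^c$. Thus $\binom{|U|}{|A\cap U|}\le2$, which forces $|U|=2$. The same argument applies to $U^c$ after replacing $B$ by $B^c$.

As $N\ge5$, exactly one of $U,U^c$ is cut, and it is a pair $\{i,j\}$. The splittings $A$ and $B$ then separate off the single indices $i$ and $j$, in some order. In particular $N$ is odd.

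If $S$ contained a splitting with both parts of size at least two, we could permute it so that it separates $i$ from $j$. Its sum with its image under $(ij)$ would be a second representation of $\{i,j\}$. Hence $S$ consists exactly of the splittings that separate off one index.

Every element of $\mathcal V$ is then a combination of $1$ and $\widehat{\mathbf 1_S}(a)=N-2|a|$, where $|a|$ is the size of the even part. By (B.5), $o(a)=|a|/(N-1)$. This is not an integer for $|a|=2$, a contradiction. Therefore $o=1-\delta_0$. ∎

## C Calculation of the first order in $d-4$

We prove Theorem 4. Adding $i$ isolated chords multiplies $Z_D$ by $d^i$. As in section 3.2, the $r$-th Taylor coefficients for $i=0,\dots,r$ determine all lower ones. We may therefore take $r=1$. Since $Z_D(4)$ is easy, we assume access to both the value and the derivative at $d=4$ of any Dirac trace, and use them to compute $Z_D(6)$.

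### C.1 Antisymmetrized traces

An *open word* $\mathcal W$ contains ordinary chords together with $2j$ *legs*, of which $j$ are marked $u$ and $j$ are marked $v$. For $\sigma\in S_j$, let $D_\sigma$ be the diagram obtained by joining the $i$-th $u$ to the $\sigma(i)$-th $v$. Define

$$
\mathcal A(\mathcal W;d)=\sum_\sigma\operatorname{sgn}(\sigma)\,Z_{D_\sigma}(d). \tag{C.1}
$$

This sum can be written with few traces. Let $\Pi_l$ project onto products of $l$ distinct gamma matrices. On degrees $l'\le2j$ of the same parity as $l$, it is given by

$$
\Pi_l=\prod_{l'\ne l}\frac{(-1)^l\Psi-d+2l'}{2l'-2l}, \tag{C.2}
$$

which is a polynomial in $\Psi$ and $d$. Also,

$$
\Pi_0\big(\Pi_j(\gamma_{\mu_1}\cdots\gamma_{\mu_j})\,\gamma_{\nu_j}\cdots\gamma_{\nu_1}\big)=\det(\delta_{\mu_i\nu_{i'}})\,1. \tag{C.3}
$$

Put $\gamma_{\mu_i}$ at the $i$-th $u$ and $\gamma_{\nu_i}$ at the $i$-th $v$, append (C.3) to $\mathcal W$, and sum over all indices. The trace is $\mathcal A$. Expanding the two projectors writes it as a combination of $O(j^2)$ Dirac traces, each with $O(j)$ additional chords and with coefficients in $\mathbb Q[d]$. We can therefore compute $\mathcal A'(\mathcal W;4)$.

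Next insert (2.4) in (C.1). A pairing $\pi$ and the ordinary chords of $\mathcal W$ form $\ell(\pi)$ closed loops, together with paths that define a pairing $\rho_\pi$ of the legs. If $\rho_\pi$ joins two legs of the same type, exchanging them shows that the sum over $\sigma$ vanishes. Otherwise $\rho_\pi$ is a permutation, and

$$
\sum_\sigma\operatorname{sgn}(\sigma)\,d^{\,\operatorname{cycles}(\sigma\rho_\pi^{-1})}=\operatorname{sgn}(\rho_\pi)\,(d)_j.
$$

Thus

$$
\mathcal A(\mathcal W;d)=(d)_j\,Q(\mathcal W;d),\qquad Q(\mathcal W;d)=\sum_{\pi:\ \rho_\pi\in S_j}(-1)^{\operatorname{cr}(\pi)}\operatorname{sgn}(\rho_\pi)\,d^{\,\ell(\pi)}. \tag{C.4}
$$

For $j\ge5$ the factor $(d)_j$ has a simple zero at 4. Hence $\mathcal A'(\mathcal W;4)$ gives $Q(\mathcal W;4)$.

### C.2 Oscillator representation

Take a super vector space with an even orthonormal basis $e_1,\dots,e_6$ and two odd vectors $u,v$ orthogonal to it. The bilinear form $B$ is antisymmetric on the odd part, with $B(u,v)=\frac12$. The inverse tensor is

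$$
C=\sum_ie_i\otimes e_i-2\,u\otimes v+2\,v\otimes u. \tag{C.5}
$$

We use the standard fact that $B$, $C$ and the graded interchange of tensor factors represent the calculus of pairing diagrams, that is, the Brauer category [24]. Paths can be straightened, and a closed loop gives the superdimension $B(C)=6-2=4$.

The associated Clifford algebra has the relations $yz+(-1)^{|y||z|}zy=2B(y,z)$. The $e_i$ are six gamma matrices, they anticommute with $u$ and $v$, and $uv-vu=1$. The algebra acts on $\mathbb C^8\otimes\mathbb C[x]$ by

$$
e_i=\gamma_i\otimes1,\qquad u=\gamma_7\otimes\partial_x,\qquad v=\gamma_7\otimes x,
$$

where $\gamma_7$ is the chirality matrix. The element $\mathsf n=vu$ is the number operator.

Define a linear functional by the Wick sum

$$
\operatorname{str}(y_1\cdots y_{2l})=\sum_\pi(-1)^{\operatorname{cr}(\pi)+\operatorname{cr}_{\rm odd}(\pi)}\prod_{(i<i')\in\pi}B(y_i,y_{i'}), \tag{C.6}
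$$

where $\operatorname{cr}_{\rm odd}$ counts crossings in which both pairs consist of odd vectors. Words of odd length are sent to zero. This functional respects the Clifford relations. In $yz+(-1)^{|y||z|}zy$, the pairings that do not join $y$ to $z$ cancel, and the others give $2B(y,z)$.

An open word defines an element $X(\mathcal W)$ of the algebra. We put the vectors $u,v$ at the legs, insert $C$ at each chord with the graded sign rule, and multiply. By the calculus of pairing diagrams, $\pi$ contributes to $\operatorname{str}X(\mathcal W)$ the factor $(-1)^{\operatorname{cr}(\pi)}4^{\ell(\pi)}$ times the graded contraction of the legs along $\rho_\pi$.

That contraction vanishes if $\rho_\pi$ joins two legs of the same type. Otherwise it is $\pm2^{-j}\operatorname{sgn}(\rho_\pi)$. Here $\pm$ is the sign of the permutation that sorts the legs into $uvuv\cdots uv$ while keeping the order within each type. Comparison with (C.4) gives

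$$
\operatorname{str}X(\mathcal W)=\pm2^{-j}Q(\mathcal W;4). \tag{C.7}
$$

So we can compute $\operatorname{str}X(\mathcal W)$ whenever $j\ge5$.

### C.3 Projection onto six dimensions

By (C.5), a chord enclosing a polynomial $f(\mathsf n)$ acts as

$$
(\Psi f)(\mathsf n)=6f(\mathsf n)-2(\mathsf n+1)f(\mathsf n+1)+2\mathsf nf(\mathsf n-1).
$$

In terms of $\xi=\mathsf n+\frac12$,

$$
\Psi1=4,\qquad\Psi\xi=0,\qquad\Psi\xi^2=-4\xi^2-2,\qquad\Psi\xi^3=-8\xi^3-10\xi.
$$

The six legs $vu\,vu\,uv$ give $f=\mathsf n^2(\mathsf n+1)=\xi^3-\frac12\xi^2-\frac14\xi+\frac18$. Enclosing them in $2k$ nested chords, with $k\ge1$, gives

$$
\Psi^{2k}f=16^kf_0+64^kf_1,\qquad f_0=\tfrac18-\tfrac12\xi^2,\qquad f_1=\xi^3+\tfrac54\xi. \tag{C.8}
$$

The polynomial $\varphi=21f_0+4f_1$ equals 3 at $\mathsf n=0$ and vanishes at $\mathsf n=1$. By Lagrange interpolation, $\varphi^{\otimes b}$ is a rational linear combination of the tensors $(\Psi^{2k}f)^{\otimes b}$ with $k=1,\dots,b+1$. These insertions are even, so they cause no graded signs.

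Given a diagram $D$ with $p\ge1$ chords, insert $\varphi$ immediately to the left of each of its $2p$ ends. In every term of the resulting element, each $e_i$ occurs an even number of times, and $u$ and $v$ occur equally often. The element is therefore a polynomial $F(\mathsf n)$. Its degree is at most $7p$, since each $\varphi$ contributes three and each chord at most one.

Apply this element to a state with $\mathsf n=0$, reading from the right. An end carrying $u$ annihilates the state. An end carrying $v$ raises $\mathsf n$ to 1, and the next $\varphi$ annihilates it. Only the terms in which all ends carry an $e_i$ survive, so

$$
F(0)=3^{2p}Z_D(6). \tag{C.9}
$$

Prefixing the word with $(vu)^l$ and using (C.7), we can compute $\operatorname{str}(\mathsf n^lF)$ for $l=0,\dots,7p$. The words involved have $j=6p+l\ge5$.

These numbers determine $F$. Equation (C.6) gives $\operatorname{str}\big((\mathsf n)_l\big)=\operatorname{str}(v^lu^l)=l!\,(-\frac12)^l$. Hence, as power series in $t$,

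$$
\operatorname{str}e^{t\xi}=\frac1{\cosh(t/2)}=\int_{-\infty}^\infty\frac{e^{ity}\,dy}{\cosh\pi y}. \tag{C.10}
$$

In the variable $y=-i\xi$, the functional is integration against a positive weight. The bilinear form $\operatorname{str}(F_1F_2)$ is therefore nondegenerate on polynomials of degree at most $7p$. Solving a rational linear system of polynomial size gives $F$, and then (C.9) gives $Z_D(6)$.

Interpolating all $2p$ copies of $\varphi$ at once makes this a polynomial-time reduction. By Theorem 3, the derivative at $d=4$ is #P-hard.

Interpolating in blocks of size $b$ instead requires $(b+1)^{2p/b+1}p^{O(1)}$ traces, each with $O(bp)$ chords. Suppose that the derivative could be computed in time $O(2^{\delta p})$ for every $\delta>0$. Choosing $b$ large and then $\delta$ small, the same would hold for $Z_D(6)$. By Theorem 3, this contradicts ETH. ∎

## References

[1] S. Sachdev and J. Ye, *Gapless spin-fluid ground state in a random quantum Heisenberg magnet*, Phys. Rev. Lett. 70 (1993) 3339.

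[2] A. Kitaev, *A simple model of quantum holography*, talks at KITP (2015).

[3] L. Erdős and D. Schröder, *Phase transition in the density of states of quantum spin glasses*, Math. Phys. Anal. Geom. 17 (2014) 441.

[4] A. M. García-García and J. J. M. Verbaarschot, *Analytical spectral density of the Sachdev-Ye-Kitaev model at finite N*, Phys. Rev. D 96 (2017) 066012.

[5] Y. He, *Free energy and spectral edge of the SYK model*, arXiv:2607.18998.

[6] A. Basu, P. K. Kothari and S. Midha, *Sharp bounds on ground state energy of the SYK model*, arXiv:2607.27185.

[7] A. M. García-García, Y. Jia and J. J. M. Verbaarschot, *Exact moments of the Sachdev-Ye-Kitaev model up to order $1/N^2$*, arXiv:1801.02696.

[8] Y. Jia and J. J. M. Verbaarschot, *Large N expansion of the moments and free energy of Sachdev-Ye-Kitaev model, and the enumeration of intersection graphs*, arXiv:1806.03271.

[9] J. Lin, *Dirac traces and the Tutte polynomial*, arXiv:2410.08161.

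[10] F. Jaeger, D. L. Vertigan and D. J. A. Welsh, *On the computational complexity of the Jones and Tutte polynomials*, Math. Proc. Cambridge Philos. Soc. 108 (1990) 35.

[11] L. A. Goldberg, M. Grohe, M. Jerrum and M. Thurley, *A complexity dichotomy for partition functions with mixed signs*, SIAM J. Comput. 39 (2010) 3336.

[12] *A dichotomy for complex-valued Holant problems on every finite domain*, arXiv:2612.25884.

[13] C. Moore and A. Russell, *Circuit partitions and #P-complete products of inner products*, arXiv:1001.2314.

[14] W. Whistler, *Counting spanning quasi-trees of ribbon graphs: determinants and #P-completeness*, arXiv:2607.19713.

[15] L. G. Valiant, *The complexity of computing the permanent*, Theoret. Comput. Sci. 8 (1979) 189.

[16] R. Curticapean, *Block interpolation: a framework for tight exponential-time counting complexity*, arXiv:1511.02910.

[17] J. Flum and M. Grohe, *The parameterized complexity of counting problems*, SIAM J. Comput. 33 (2004) 892.

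[18] D. Marx, *Can you beat treewidth?*, Theory Comput. 6 (2010) 85.

[19] R. Curticapean, S. Döring, D. Neuen and J. Wang, *Can you link up with treewidth?*, arXiv:2410.02606.

[20] D. Bar-Natan, *On the Vassiliev knot invariants*, Topology 34 (1995) 423.

[21] R. Curticapean, *A full complexity dichotomy for immanant families*, Proceedings of STOC 2021.

[22] M. Dyer and C. Greenhill, *The complexity of counting graph homomorphisms*, Random Structures Algorithms 17 (2000) 260.

[23] J.-Y. Cai and A. Maran, *The complexity of counting planar graph homomorphisms of domain size 3*, Proceedings of STOC 2023.

[24] G. I. Lehrer and R. B. Zhang, *The first fundamental theorem of invariant theory for the orthosymplectic supergroup*, Commun. Math. Phys. 349 (2017) 661.
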